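\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\amin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ep}{EP}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\title{A Long-Step Extragradient Method for Equilibrium Problems\\ on Negatively Curved Hadamard Manifolds:\\ Complexity Logarithmic in the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

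\begin{document}
\maketitle

\begin{abstract}
We show that negative curvature makes monotone equilibrium problems exponentially easier, as far as the size of the feasible set is concerned. In a flat space of high dimension, accuracy $\eps$ on a set of diameter $D$ takes on the order of $LD^2/\eps$ extragradient steps, where $L$ is the Lipschitz-type constant of the bifunction. On every Hadamard manifold of sectional curvature at most $-\kappa<0$, we give a method that solves only
$O\bigl(L/(\kappa\eps)+\ln(2\Delta_0/\eps)+\ln(1+D\sqrt\kappa)\bigr)$
convex subproblems, where $\Delta_0$ bounds the initial gap. The estimate involves neither the dimension nor a lower curvature bound, and the method does not need to know $L$. For bifunctions that are merely $G$-Lipschitz in the second variable, the count is $O\bigl(G^2\min\{D^2,1/\kappa\}/\eps^2+\ln(2GD/\eps)\bigr)$. Among deterministic methods in hyperbolic space, the second estimate is optimal, and the term $L/(\kappa\eps)$ is optimal up to logarithmic factors. We also treat products of negatively curved manifolds and strongly pseudomonotone problems.
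\end{abstract}

\section{Introduction}

Equilibrium problems, in the form popularized by Blum and Oettli \cite{BO}, give a common language for minimization, saddle point problems and Nash games. Let $C$ be a nonempty, closed and geodesically convex subset of an Hadamard manifold $\M$, and let $F\colon C\times C\to\R$ vanish on the diagonal. The problem is to
\begin{equation}\label{EP}
\text{find } x^*\in C \text{ such that } F(x^*,y)\ge0 \text{ for all } y\in C.
\end{equation}
We write $\ep(F,C)$ for its solution set, and we call the functions $F(x,\cdot)$ the \emph{sections} of $F$.

Colao et al.\ \cite{Colao} began the study of \eqref{EP} on Hadamard manifolds. Cruz Neto et al.\ \cite{Neto} introduced an extragradient method, which minimizes two regularized sections per iteration, and Tan et al.\ \cite{Tan} gave adaptive versions. The step sizes of these methods are limited by a Lipschitz-type constant of $F$. Sharma, Gautam and Reich \cite{SGR} used the Busemann resolvent of Bento et al.\ \cite{Bento} to remove both the Lipschitz-type condition and the upper bound on the step sizes. However, each of their iterations requires the solution of another equilibrium problem, and the work spent on it is not estimated. This leads to the question studied here. \emph{How many convex subproblems does it take to solve \eqref{EP}, and can arbitrarily long steps reduce this number?}

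In a flat space of high dimension they cannot. If $C$ has diameter $D$, the extragradient method attains accuracy $\eps$ in $O(LD^2/\eps)$ steps under a Lipschitz-type condition with constant $L$, and in $O(G^2D^2/\eps^2)$ steps for $G$-Lipschitz sections \cite{Nem04,Ston}. These orders are optimal \cite{NY,Nem92,OX}. The same upper bounds hold on every Hadamard manifold (see Lemma \ref{loc-lem}).

For methods based on subgradients, negative curvature is known to be an obstacle. This was discovered by Hamilton and Moitra \cite{HM} and developed by Criscitiello and Boumal \cite{CB22,CB23}. Recently, Wu et al.\ \cite{Wu} and Criscitiello \cite{Cris} proved that minimizing a $G$-Lipschitz geodesically convex function with a minimizer in a hyperbolic ball of radius $R\ge1$ takes $\Theta(G^2R^3/\eps^2)$ subgradients when $\eps/(GR)$ is small. The closest results in the opposite direction concern minimization. Criscitiello and Kim \cite[Section 5]{CK} obtained rates faster than the Euclidean ones on hyperbolic space for horospherically convex functions, that is, functions supported everywhere by multiples of Busemann functions. Han \cite{Han} used localization at the curvature scale for the same class, and asked whether it extends to variable negative curvature. Ohta \cite{Ohta} showed that long proximal steps for a convex function on a Gromov hyperbolic space behave as they do in a tree.

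A section carries more information than a subgradient $v$, because the linearization $y\mapsto\langle v,\exp_x^{-1}y\rangle$ is in general not geodesically convex \cite{KLLN}. This is also why Busemann functions appear in \cite{Bento,SGR}. We show that the additional information reverses the effect of curvature, for monotone problems in general. Our contributions are as follows.

\begin{itemize}
\item[(i)] If the curvature is at most $-\kappa$, the term $LD^2/\eps$ can be replaced by $L/(\kappa\eps)$ plus additive logarithms (Theorem \ref{main}). The method does not use the value of $L$, and its iterates approach $\ep(F,C)$ for every continuous monotone bifunction with convex sections.
\item[(ii)] For $G$-Lipschitz sections on a ball of radius $R$ in a hyperbolic space of high dimension, the deterministic complexity of \eqref{EP} is
\[
\Theta\left(\frac{G^2\min\{R,1\}^2}{\eps^2}+\ln\frac{GR}{\eps}\right)
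\]
(Corollary \ref{lip-cor} and Theorem \ref{low1}). For fixed $\eps/G$ it grows like $\ln R$, compared with $R^2$ in flat space and $R^3$ for minimization by subgradients.
\item[(iii)] The term $L/(\kappa\eps)$ in (i) is optimal up to the cube of a logarithm (Theorem \ref{low2}).
\item[(iv)] On a product of a fixed number of negatively curved manifolds, which is the natural setting for games, the dependence on $D$ is polylogarithmic (Theorem \ref{prod}). For strongly pseudomonotone problems in curvature at most $-\kappa$, the condition number no longer multiplies $\ln D$ (Theorem \ref{linear}).
\end{itemize}

\section{Preliminaries}

The geometric facts used below can be found in \cite{BH,Bacak}. Convexity always means geodesic convexity. We denote by $[x,y]$ the geodesic segment joining $x$ to $y$, and by $B(x,\rho)$ the closed ball. Balls and the functions $d(x,\cdot)$ are convex. For $0<t\le d(a,x)$, let $\sigma_{a,t}(x)$ be the point of $[a,x]$ at distance $t$ from $a$.

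Let $K$ be nonempty, compact and convex, and let $h\colon K\to\R$ be convex and lower semicontinuous. For $\lambda>0$, the point
$z^+=\prox^K_{\lambda h}(z):=\amin_{y\in K}\{h(y)+d^2(z,y)/(2\lambda)\}$
is well defined. The strong convexity of $d^2(z,\cdot)$ gives
\begin{equation}\label{prox}
2\lambda\bigl(h(z^+)-h(q)\bigr)\le d^2(z,q)-d^2(z,z^+)-d^2(z^+,q)\quad\text{for all }q\in K.
\end{equation}

Strictly negative curvature enters our upper bounds only through the next lemma, a standard consequence of triangle comparison.

\begin{lemma}\label{shadow}
Suppose that the sectional curvature of $\M$ is at most $-1$. Let $t>0$, $s\ge0$, and let $S\subset\M$ be a convex set with $d(a,S)\ge t+s$. Then
\[
d\bigl(\sigma_{a,t}(p),\sigma_{a,t}(q)\bigr)\le 2e^{-s}\quad\text{for all }p,q\in S.
\]
\end{lemma}

\begin{proof}
The manifold $\M$ is a CAT$(-1)$ space \cite[II.1A.6 and II.4.1]{BH}. Let $\bar a\bar p\bar q$ be a comparison triangle for $apq$ in the hyperbolic plane, and let $\vartheta$ be its angle at $\bar a$. Since $[p,q]\subset S$, comparison shows that $r:=d(\bar a,[\bar p,\bar q])\ge t+s$. The side $[\bar p,\bar q]$ lies in a half-plane at distance $r$ from $\bar a$. By the formula for the angle of parallelism, $\sin(\vartheta/2)\le1/\cosh r$. The distance $\bar d$ between the comparison points of $\sigma_{a,t}(p)$ and $\sigma_{a,t}(q)$ therefore satisfies
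\[
\frac{\bar d}{2}\le\sinh\frac{\bar d}{2}=\sinh t\,\sin\frac\vartheta2\le\frac{\sinh t}{\cosh(t+s)}\le e^{-s}.
\]
A second application of the CAT$(-1)$ inequality completes the proof.
\end{proof}

From now on, $C$ is a nonempty, compact and convex set of diameter at most $D$.

\begin{assumption}
We use the following conditions on $F\colon C\times C\to\R$.
\begin{enumerate}
\item[$(A1)$] $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.
\item[$(A2)$] Every section $F(x,\cdot)$ is convex and lower semicontinuous.
\item[$(A3)$] Every function $F(\cdot,y)$ is upper semicontinuous.
\end{enumerate}
\end{assumption}

\begin{definition}
Let $L,\delta\ge0$. We say that $F$ is \emph{of type $(L,\delta)$} if
\begin{equation}\label{type}
F(x,z)\le F(x,y)+F(y,z)+\frac L2\bigl(d^2(x,y)+d^2(y,z)\bigr)+\delta\quad\text{for all }x,y,z\in C.
\end{equation}
\end{definition}

\begin{remark}\label{type-rem}
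The case $\delta=0$ is Mastroeni's Lipschitz-type condition \cite{Mas}. As in \cite{Nes,Ston}, the additive error makes room for nonsmooth problems.
\begin{enumerate}[label=(\roman*)]
\item If the sections are $G$-Lipschitz and $F(x,x)=0$, then $F(x,z)-F(x,y)-F(y,z)\le2G\,d(y,z)$. Hence $F$ is of type $(2G^2/\delta,\delta)$ for every $\delta>0$.
\item If $F$ is continuous and $F(x,x)=0$, then for every $\delta>0$ it is of type $(L,\delta)$ for some $L$. Indeed, by uniform continuity there is $s>0$ such that $F(x,z)-F(y,z)-F(x,y)\le\delta$ whenever $d(x,y)\le s$, and we may take $L=6s^{-2}\max|F|$.
\end{enumerate}
\end{remark}

We measure accuracy by the usual gap function
\[
g(x):=\sup_{y\in C}F(y,x),\qquad x\in C.
\]
Under $(A1)$ and $(A2)$, it is nonnegative, convex and lower semicontinuous, and it vanishes on $\ep(F,C)$. If $(A3)$ also holds, it vanishes nowhere else. To see this, let $g(x)=0$, and let $x_s$ be the point of $[x,y]$ with $d(x,x_s)=s\,d(x,y)$, where $s\in(0,1]$. Then $0\le(1-s)F(x_s,x)+sF(x_s,y)\le sF(x_s,y)$, and we may let $s\to0$ after dividing by $s$.

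The next definition adapts the accuracy certificates of Nemirovski et al.\ \cite{NOR}.

\begin{definition}
A \emph{model} is a finite convex combination $\varphi=\sum_ip_iF(y_i,\cdot)$ of sections. The points $y_i\in C$ are its \emph{nodes}. Its \emph{center} $c(\varphi)$ is obtained by repeatedly merging two weighted points into their weighted geodesic average, in any order.
\end{definition}

By induction, $c(\varphi)$ lies in every convex set containing the nodes, and
\begin{equation}\label{jensen}
h(c(\varphi))\le\sum_ip_ih(y_i)\quad\text{for every convex } h\colon C\to\R.
\end{equation}

\begin{lemma}\label{model}
Assume $(A1)$ and $(A2)$. Let $\varphi$ and $\varphi'$ be models, and let $\ell\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\varphi\le g$ on $C$.
\item If $\varphi\ge-\ell$ on $C$, then $g(c(\varphi))\le\ell$.
\item If $\max\{\varphi,\varphi'\}\ge-\ell$ on $C$, then $\theta\varphi+(1-\theta)\varphi'\ge-\ell$ on $C$ for some $\theta\in[0,1]$.
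\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition of $g$. By \eqref{jensen} and $(A1)$, we have $F(y,c(\varphi))\le\sum_ip_iF(y,y_i)\le-\varphi(y)$, which gives (ii). For (iii), consider the set of all $(s,s')\in\R^2$ such that $\varphi(y)\le s$ and $\varphi'(y)\le s'$ for some $y\in C$. It is convex and does not meet $(-\infty,-\ell)^2$. A line separating the two sets has a normal of the form $(\theta,1-\theta)$ with $\theta\in[0,1]$, and this $\theta$ has the required property.
\end{proof}

The \emph{cost} of a method is the number of sections that it requests plus the number of convex subproblems that it solves. Our subproblems are proximal steps for one section, projections onto a sublevel set of a model, and minimizations of a model or of the maximum of two models. In the last case the multiplier $\theta$ of Lemma \ref{model}(iii) is part of the solution. Constants in $O(\cdot)$ are absolute unless stated otherwise.

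\section{A long-step extragradient method for solving equilibrium problems}

Throughout this section we assume $(A1)$ and $(A2)$. The method has two levels. The inner level is the extragradient method of \cite{Neto} on a ball, restarted until it produces a model that is almost nonnegative there.

\begin{Algorithm}[The procedure $\Loc(w,\rho,\eta)$]\label{loc}
Let $w\in C$ and $\rho,\eta>0$.\\
\textbf{Initialization:} Put $K=C\cap B(w,\rho)$ and $J=1$.\\
\textbf{Iterative Steps:} Put $\lambda=\rho^2/(J\eta)$ and $z_0=w$. For $j=0,\dots,J-1$, compute
\[
y_j=\prox^K_{\lambda F(z_j,\cdot)}(z_j),\qquad z_{j+1}=\prox^K_{\lambda F(y_j,\cdot)}(z_j).
\]
Let $\varphi=\frac1J\sum_{j<J}F(y_j,\cdot)$. If $\min_K\varphi\ge-\eta$, return $\varphi$. Otherwise double $J$ and repeat.
\end{Algorithm}

The only properties of the output that the outer level uses are these:
\begin{equation}\label{spec}
\text{the nodes of $\varphi$ lie in $C\cap B(w,\rho)$, and $\varphi\ge-\eta$ on $C\cap B(w,\rho)$.}
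\end{equation}

We state the outer level for curvature at most $-1$. If the curvature is at most $-\kappa$, it is applied with the distance $\sqrt\kappa\,d$. This replaces $D$ by $D\sqrt\kappa$ and $L$ by $L/\kappa$.

\begin{Algorithm}\label{alg}
Suppose that the sectional curvature of $\M$ is at most $-1$.\\
\textbf{Initialization:} Choose $x_0\in C$ and a positive number $\Delta_0\ge-\min_CF(x_0,\cdot)$. Put $x_0'=x_0$, $\psi_0=F(x_0,\cdot)$ and $\Delta_n=2^{-n}\Delta_0$.\\
\textbf{Iterative Steps:} Given $x_n$ and $x_n'$, put
\[
\Delta=\Delta_n,\qquad R_n=\max\{d(x_n,x_n'),1\},\qquad S(\varphi)=\{y\in C\colon\varphi(y)\le-\Delta/3\}.
\]
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Let $w_0$ be the midpoint of $[x_n,x_n']$, and let $\varphi_0=\Loc(w_0,4,\Delta/15)$. If $S(\varphi_0)=\emptyset$, put $\psi_{n+1}=\varphi_0$ and go to Step 3. Otherwise let $a$ be a point of $\{x_n,x_n'\}$ farthest from $S(\varphi_0)$, and choose $q_0\in S(\varphi_0)$.
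\item For $k=1,2,\dots$, put $t_k=(9/8)^{k-1}R_n/5$ and compute
\[
w_k=\sigma_{a,t_k}(q_{k-1}),\qquad
\varphi_k=\Loc\bigl(w_k,4e^{-t_k/9},\Delta/15\bigr),\qquad
q_k\in\amin_C\max\{\varphi_{k-1},\varphi_k\}.
\]
Stop as soon as the last minimum exceeds $-\Delta/3$. Let $\psi_{n+1}$ be a convex combination of $\varphi_{k-1}$ and $\varphi_k$ such that $\psi_{n+1}\ge-\Delta/3$ on $C$.
\item Put $x_{n+1}=c(\psi_{n+1})$. Let $b$ be a point of $\{x_n,x_n'\}$ farthest from $x_{n+1}$. Let $x_{n+1}'$ be the point of $[x_{n+1},b]$ at distance $\frac14d(x_{n+1},b)$ from $x_{n+1}$.
\end{enumerate}
\end{Algorithm}

\begin{remark}
The computation of $q_k$ is the long step: it is a proximal step with infinite step size. The use of level sets of models goes back to Lemar\'echal et al.\ \cite{LNN}, and queries between an approximate solution and a level set occur in Lan's accelerated method \cite{Lan}. In negative curvature these queries push the level set away at a geometric rate (Lemma \ref{growth}). The second point $x_n'$ retains the length scale that has been reached, so that the cost $\ln D$ is paid once rather than in every iteration.
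\end{remark}

\begin{remark}
We count convex subproblems, not the arithmetic operations needed to solve them. Often a model has the same form as a single section. For instance, in the hyperbolic example of \cite{SGR}, every model is a constant plus a positively weighted sum of squared distances to the same fixed points.
\end{remark}

We begin with the standard ergodic estimate for the extragradient method; compare \cite{Nem04,Ston}. It holds on every Hadamard manifold.

\begin{lemma}\label{loc-lem}
If $F$ is of type $(L,\delta)$ with $\delta\le\eta/2$, then $\Loc(w,\rho,\eta)$ terminates at cost $O(1+L\rho^2/\eta)$.
\end{lemma}

\begin{proof}
Suppose that $J\ge L\rho^2/\eta$, so that $\lambda L\le1$. Let $q\in K$. By \eqref{prox},
\begin{align*}
2\lambda\bigl(F(z_j,y_j)-F(z_j,z_{j+1})\bigr)&\le d^2(z_j,z_{j+1})-d^2(z_j,y_j)-d^2(y_j,z_{j+1}),\\
2\lambda\bigl(F(y_j,z_{j+1})-F(y_j,q)\bigr)&\le d^2(z_j,q)-d^2(z_j,z_{j+1})-d^2(z_{j+1},q).
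\end{align*}
Adding these inequalities and applying \eqref{type} to $(z_j,y_j,z_{j+1})$, we get
\[
-2\lambda F(y_j,q)\le d^2(z_j,q)-d^2(z_{j+1},q)+2\lambda\delta.
\]
Summation over $j$ gives $-\varphi(q)\le\rho^2/(2\lambda J)+\delta\le\eta$. Thus the procedure stops at the latest when $J$ first reaches $L\rho^2/\eta$. It performs at most $2+4L\rho^2/\eta$ extragradient steps in total.
\end{proof}

In the next two lemmas the curvature is at most $-1$, the number $\Delta>0$ is fixed, and $S(\varphi)$ is the closed convex set defined in Algorithm \ref{alg}.

\begin{lemma}\label{split}
Let $x,x'\in C$, let $w$ be the midpoint of $[x,x']$, and let $\varphi$ be a model such that $\varphi\ge-\Delta/15$ on $C\cap B(w,4)$. If $S=S(\varphi)$ is nonempty, then
\[
\max\{d(x,S),d(x',S)\}\ge\tfrac14\max\{d(x,x'),1\}.
\]
\end{lemma}

\begin{proof}
The set $S$ does not meet $B(w,4)$. This proves the claim if $R:=d(x,x')\le1$. Let $R>1$, and suppose that $p,q\in S$ satisfy $d(x,p)<R/4$ and $d(x',q)<R/4$. The segment $[x',q]$ is at distance at least $R/2$ from $x$. By Lemma \ref{shadow}, the point $w'=\sigma_{x,R/2}(q)$ is within distance $2$ of $\sigma_{x,R/2}(x')=w$.

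Put $t=d(q,x)-R/2>0$. Then $w'=\sigma_{q,t}(x)$, and $[x,p]$ is at distance at least $t$ from $q$. By Lemma \ref{shadow} again, $\sigma_{q,t}(p)$ is within distance $2$ of $w'$. This point belongs to both $[q,p]\subset S$ and $B(w,4)$, a contradiction.
\end{proof}

The following lemma is the main step of the analysis. It says that a model which is almost nonnegative on one exponentially small ball either completes a certificate for all of $C$, or moves the level set away by a fixed factor.

\begin{lemma}\label{growth}
Let $a\in C$ satisfy $g(a)\le\Delta$, and let $t>0$. Let $S\subset C$ be convex with $d(a,S)\ge10t/9$, and let $w=\sigma_{a,t}(p)$ for some $p\in S$. Let $\varphi$ be a model such that $\varphi\ge-\Delta/15$ on $C\cap B(w,4e^{-t/9})$. Then
\[
S\cap S(\varphi)=\emptyset\qquad\text{or}\qquad d(a,S(\varphi))\ge5t/4.
\]
\end{lemma}

\begin{proof}
We first show that, for $x\in S(\varphi)$ with $u:=d(a,x)\ge t$,
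\begin{equation}\label{impl}
d(\sigma_{a,t}(x),w)\le4e^{-t/9}\quad\text{implies}\quad u\ge5t/4.
\end{equation}
By Lemma \ref{model}(i), $\varphi(a)\le\Delta$. Under the hypothesis of \eqref{impl}, convexity along $[a,x]$ yields
\[
-\frac\Delta{15}\le\varphi(\sigma_{a,t}(x))\le\Bigl(1-\frac tu\Bigr)\Delta-\frac tu\cdot\frac\Delta3 .
\]
Hence $t/u\le4/5$, as claimed.

Now let $q\in S\cap S(\varphi)$. Lemma \ref{shadow}, applied to $S$, gives $d(\sigma_{a,t}(q),w)\le2e^{-t/9}$. Thus $d(a,q)\ge5t/4$ by \eqref{impl}. Suppose that some $z\in S(\varphi)$ satisfies $d(a,z)<5t/4$. Choose $u$ with
\[
\max\{d(a,z),10t/9\}<u<5t/4,
\]
and let $x$ be the first point of $[q,z]$, starting from $q$, such that $d(a,x)=u$. Then $x\in S(\varphi)$, and the segment $[q,x]$ is at distance at least $10t/9$ from $a$. Lemma \ref{shadow}, applied to this segment, gives $d(\sigma_{a,t}(x),\sigma_{a,t}(q))\le2e^{-t/9}$. Therefore $d(\sigma_{a,t}(x),w)\le4e^{-t/9}$, and \eqref{impl} contradicts the choice of $u$.
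\end{proof}

\begin{proposition}\label{count}
Suppose that every call to $\Loc$ in the first $n$ iterations of Algorithm \ref{alg} returns a model satisfying \eqref{spec}. Then these iterations are well defined, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi_n\ge-\Delta_n$ on $C$, and $\max\{g(x_n),g(x_n')\}\le\Delta_n$;
\item they make at most $37n+9\ln(1+D)$ calls to $\Loc$ in total;
\item in each iteration, the sum of the squares of the radii passed to $\Loc$ is bounded by an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $n=0$, use Lemma \ref{model}(ii). Assume (i) at the start of iteration $j$. We claim that, whenever pass $k$ of Step 2 is reached,
\begin{equation}\label{inv}
q_{k-1}\in S(\varphi_{k-1})\qquad\text{and}\qquad d(a,S(\varphi_{k-1}))\ge10t_k/9.
\end{equation}
For $k=1$ this follows from Lemma \ref{split}, since $10t_1/9=2R_j/9\le R_j/4$. If pass $k$ does not stop, then $q_k\in S(\varphi_{k-1})\cap S(\varphi_k)$. Lemma \ref{growth} then gives $d(a,S(\varphi_k))\ge5t_k/4=10t_{k+1}/9$. This proves \eqref{inv}.

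In particular, $w_k$ is defined and $t_k\le D$, so Step 2 terminates. The model $\psi_{j+1}$ exists by Lemma \ref{model}(iii). Whether it comes from Step 1 or Step 2, it is at least $-\Delta_j/3$ on $C$. By Lemma \ref{model}(ii) and the convexity of $g$,
\[
g(x_{j+1})\le\frac{\Delta_j}3,\qquad g(x_{j+1}')\le\frac34\cdot\frac{\Delta_j}3+\frac{\Delta_j}4=\Delta_{j+1}.
\]

(ii) Let $k_j\ge0$ be the number of passes of Step 2 in iteration $j$. We claim that
\begin{equation}\label{amort}
(9/8)^{k_j-2}R_j\le50R_{j+1}.
\end{equation}
The choice of $b$ gives $d(x_{j+1},b)\ge\frac12d(x_j,x_j')$. Hence $R_j\le8R_{j+1}$, which proves \eqref{amort} when $k_j\le1$.

Let $k=k_j\ge2$. Both $q_{k-2}$ and $q_{k-1}$ belong to $S(\varphi_{k-2})$. By \eqref{inv} and Lemma \ref{shadow}, the point $\sigma_{a,t_{k-1}}(q_{k-1})$ is within distance $2$ of $w_{k-1}$. It is at distance $t_k-t_{k-1}$ from $w_k$. By \eqref{spec}, all the nodes of $\varphi_{k-1}$ and $\varphi_k$ lie in $B(w_k,6+t_k-t_{k-1})$, and so does $x_{j+1}$. Since $d(a,w_k)=t_k$, it follows that
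\[
t_{k-1}-6\le d(a,x_{j+1})\le d(b,x_{j+1})\le4R_{j+1}.
\]
Thus $t_{k-1}\le10R_{j+1}$, which is \eqref{amort}.

We multiply the inequalities \eqref{amort} for $j<n$. As $R_0=1$ and $R_n\le1+D$, the number of calls is
\[
\sum_{j<n}(k_j+1)\le3n+\frac{n\ln50+\ln(1+D)}{\ln(9/8)}\le37n+9\ln(1+D).
\]

(iii) Since $R_j\ge1$, the sum is at most $16+16\sum_{k\ge0}\exp\bigl(-\frac2{45}(9/8)^k\bigr)<\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\M$ be an Hadamard manifold of sectional curvature at most $-\kappa<0$, and let $C\subset\M$ be a nonempty, compact and convex set of diameter at most $D$. Let $F$ satisfy $(A1)$ and $(A2)$. Let $0<\eps<\Delta_0$, and suppose that $F$ is of type $(L,\delta)$ with $\delta\le\eps/30$. Then, for $n=\lceil\log_2(\Delta_0/\eps)\rceil$, Algorithm \ref{alg} produces a model $\psi_n\ge-\eps$ and a point $x_n=c(\psi_n)$ with $g(x_n)\le\eps$ at total cost
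\[
O\left(\frac{L}{\kappa\eps}+\ln\frac{2\Delta_0}{\eps}+\ln\bigl(1+D\sqrt\kappa\bigr)\right).
\]
\end{theorem}

\begin{proof}
By rescaling, we may assume that $\kappa=1$. For $j<n$ we have $\Delta_j>\eps$, and hence $\delta\le\frac12\cdot\Delta_j/15$. Thus Lemma \ref{loc-lem} applies to every call to $\Loc$, and Proposition \ref{count}(i) gives the stated accuracy. Each call is followed by a bounded number of other subproblems. By Lemma \ref{loc-lem} and Proposition \ref{count}(ii) and (iii), the total cost is
\[
O\Bigl(n+\ln(1+D)+\sum_{j<n}\frac L{\Delta_j}\Bigr).
\]
Finally, $\sum_{j<n}1/\Delta_j<2/\Delta_{n-1}<2/\eps$.
\end{proof}

\begin{corollary}\label{conv-cor}
Let $\M$ and $C$ be as in Theorem \ref{main}, and assume $(A1)$--$(A3)$. Suppose that for every $\delta>0$ there is $L$ such that $F$ is of type $(L,\delta)$, as is the case if $F$ is continuous. Then $\ep(F,C)\ne\emptyset$, $g(x_n)\le2^{-n}\Delta_0$ for all $n$, and $d(x_n,\ep(F,C))\to0$.
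\end{corollary}

\begin{proof}
Every call to $\Loc$ terminates, so Proposition \ref{count} applies for all $n$. Since $g$ is lower semicontinuous, it vanishes at every cluster point of $\{x_n\}$. The conclusion follows from the compactness of $C$.
\end{proof}

\begin{corollary}\label{lip-cor}
Let $\M$ and $C$ be as in Theorem \ref{main}. Assume $(A1)$ and $(A2)$, let the sections be $G$-Lipschitz, and let $0<\eps<GD$. Then a model $\psi\ge-\eps$, and hence a point with gap at most $\eps$, can be found at cost
\[
O\left(\frac{G^2}{\eps^2}\min\Bigl\{D^2,\frac1\kappa\Bigr\}+\ln\frac{2GD}\eps\right).
\]
\end{corollary}

\begin{proof}
By Remark \ref{type-rem}, $F$ is of type $(60G^2/\eps,\eps/30)$. If $D^2\le1/\kappa$, the single call $\Loc(x_0,D,\eps)$ suffices. Otherwise apply Theorem \ref{main} with $\Delta_0=GD$ and with $\kappa'=\min\{\kappa,G^2/\eps^2\}$ in place of $\kappa$. We have $G^2/(\kappa'\eps^2)=\max\{G^2/(\kappa\eps^2),1\}$ and $D\sqrt{\kappa'}\le GD/\eps$.
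\end{proof}

\begin{remark}
Let $f$ be convex on $C$. Suppose that at each $x$ we can obtain a convex $G$-Lipschitz function $f_x\le f$ with $f_x(x)=f(x)$. Then $F(x,y)=f_x(y)-f(x)$ satisfies the hypotheses of Corollary \ref{lip-cor}. By \eqref{jensen}, $f(c(\psi))-f(y)\le-\psi(y)\le\eps$ for all $y\in C$. Thus, on a hyperbolic ball of radius $R\ge1$, minimization takes $O(G^2/\eps^2+\ln(4GR/\eps))$ convex minorants, whereas it takes $\Theta(G^2R^3/\eps^2)$ subgradients \cite{Wu,Cris}. This applies when $f$ is a pointwise maximum of convex $G$-Lipschitz functions and $f_x$ is an active one. It also applies to the horospherically convex functions of \cite{CK}, now in variable negative curvature.
\end{remark}

Saddle point problems and games are posed on product manifolds. These contain flat planes, so Theorem \ref{main} does not cover them. They can be handled one factor at a time.

\begin{theorem}\label{prod}
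Let $\M=\M_1\times\dots\times\M_m$, where each $\M_i$ is an Hadamard manifold of sectional curvature at most $-\kappa<0$. Let $C\subset\M$ be nonempty, compact and convex, of diameter at most $D$. Let $F$ satisfy $(A1)$, $(A2)$ and $F\ge-V$, and let $0<\eps<V$. If $F$ is of type $(L,\delta)$ with $\delta\le15^{-m}\eps/2$, then a point with gap at most $\eps$ can be found at cost at most
\[
c_m\Bigl(1+\frac L{\kappa\eps}\Bigr)\Bigl(\ln\frac{2V}\eps+\ln\bigl(1+D\sqrt\kappa\bigr)\Bigr)^m,
\]
where $c_m$ depends only on $m$.
\end{theorem}

\begin{proof}
Assume that $\kappa=1$. Let $\pi_i$ be the projection onto $\M_i$, and put $d_i(x,y)=d(\pi_ix,\pi_iy)$. The map $\pi_i$ sends geodesics of constant speed to geodesics of constant speed, and convex sets to convex sets. Hence $d_i$-balls are convex. Moreover, Lemma \ref{shadow} holds in $\M$ when distances and the points $\sigma_{a,t}(x)$ are defined by the pseudometric $d_i$. The proofs of Lemmas \ref{split} and \ref{growth} and of Proposition \ref{count} use only these facts, the triangle inequality and \eqref{spec}. They therefore remain valid for $d_i$, on every nonempty compact convex set $K\subset C$.

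We define procedures $P_i(K,\eta)$ for $0\le i\le m$ and $0<\eta<V$. The procedure $P_i$ accepts those $K$ for which $\pi_j(K)$ has diameter at most $8$ whenever $j>i$. It returns a model that has its nodes in $K$ and is at least $-\eta$ on $K$.

For $P_0$, use $\Loc(w,8\sqrt m,\eta)$ with $K$ in place of $C$ and any $w\in K$. For $P_i$ with $i\ge1$, run Algorithm \ref{alg} on $K$ with the pseudometric $d_i$ and $\Delta_0=V$, and return $\psi_n$ for the first $n$ such that $\Delta_n\le\eta$. In this run, replace each call $\Loc(w,\rho,\eta')$ by
\[
P_{i-1}\bigl(\{y\in K\colon d_i(w,y)\le\rho\},\eta'\bigr).
\]
This call is admissible because $\rho\le4$, its output satisfies \eqref{spec} for $d_i$, and $\eta/15<\eta'<V$.

All the tolerances that occur within $P_m(C,\eps)$ are at least $15^{-m}\eps$. By Proposition \ref{count}, each $P_i$ calls $P_{i-1}$ at most $37\lceil\log_2(15^mV/\eps)\rceil+9\ln(1+D)$ times. By Lemma \ref{loc-lem}, each $P_0$ costs $O(1+m15^mL/\eps)$. Multiplying these bounds and applying Lemma \ref{model}(ii) completes the proof.
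\end{proof}

\section{Error bounds and linear convergence}

In this section, $\M$ and $C$ are as in Theorem \ref{main}. Recall that $F$ is \emph{$\beta$-strongly pseudomonotone}, where $\beta>0$, if $F(x,y)\ge0$ implies $F(y,x)\le-\beta d^2(x,y)$. In that case, \eqref{jensen} shows that
\begin{equation}\label{spm}
\beta\,d^2(c(\varphi),x^*)\le-\varphi(x^*)\quad\text{for every model $\varphi$ and every $x^*\in\ep(F,C)$.}
\end{equation}

\subsection{Global error bounds}

Let $b_{\gamma_{z,x}}$ be the Busemann function of the ray from $z$ through $x$. The Busemann resolvent $J^F_\lambda(x)$ of \cite{Bento,SGR} consists of those $z\in C$ for which $\lambda F(z,y)+d(z,x)b_{\gamma_{z,x}}(y)\ge0$ for all $y\in C$. The error bounds of \cite{SGR} are expressed through the distance from $x$ to $J^F_\lambda(x)$. Our iterates make this distance small without evaluating the resolvent.

\begin{theorem}
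Under the hypotheses of Corollary \ref{conv-cor}, we have
\[
d(x_n,z)\le2^{-n/2}\sqrt{\lambda\Delta_0}\quad\text{for all $\lambda>0$ and $z\in J^F_\lambda(x_n)$.}
\]
If $F$ is also $\beta$-strongly pseudomonotone, then $d(x_n,x^*)\le2^{-n/2}\sqrt{\Delta_0/\beta}$, where $x^*$ is the unique solution of \eqref{EP}.
\end{theorem}

\begin{proof}
Let $z\ne x_n$. Then $b_{\gamma_{z,x_n}}(x_n)=-d(z,x_n)$. Taking $y=x_n$ in the definition of the resolvent, we get $d^2(z,x_n)\le\lambda F(z,x_n)\le\lambda g(x_n)\le\lambda\Delta_n$. The second estimate follows from \eqref{spm} with $\varphi=\psi_n$. Since it holds for every solution, the solution is unique.
\end{proof}

\subsection{Linear convergence}

The usual estimate for a strongly pseudomonotone problem is $O((1+L/\beta)\ln(2D/\tau))$ steps to come within distance $\tau$ of the solution. In negative curvature, the condition number $L/\beta$ multiplies only the number of scales below $\kappa^{-1/2}$.

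\begin{theorem}\label{linear}
Let $F$ satisfy $(A1)$--$(A3)$, and suppose that it is of type $(L,0)$ and $\beta$-strongly pseudomonotone. For $0<\tau\le\kappa^{-1/2}$, a point within distance $\tau$ of the solution $x^*$ can be found at cost
\[
O\left(\Bigl(1+\frac L\beta\Bigr)\ln\frac2{\tau\sqrt\kappa}+\ln\Bigl(2+\frac{\kappa\Delta_0}\beta\Bigr)+\ln\bigl(1+D\sqrt\kappa\bigr)\right).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} with $\eps=\beta/\kappa$, or take $\psi_0$ if $\Delta_0\le\beta/\kappa$. By \eqref{spm}, this gives a point within distance $\kappa^{-1/2}$ of $x^*$. Next, if $d(x,x^*)\le\rho$, then the model $\varphi=\Loc(x,\rho,\beta\rho^2/4)$ satisfies $d(c(\varphi),x^*)\le\rho/2$, again by \eqref{spm}. Its cost is $O(1+L/\beta)$ by Lemma \ref{loc-lem}. We repeat this step until $\rho\le\tau$.
\end{proof}

\section{Lower bounds in hyperbolic space}

A \emph{deterministic method with $N$ queries} knows $C$ and the constants of the problem class. It chooses $N$ points of $C$ one after another, receives the entire section $F(x,\cdot)$ at each of them, and then outputs a point of $C$. Its computations are unrestricted. In particular, the lower bounds below apply to every deterministic method built from convex subproblems in previously requested sections.

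We use the hyperboloid
\[
\Hy^\nu=\{X\in\R^{\nu+1}\colon X_0^2-X_1^2-\dots-X_\nu^2=1,\ X_0>0\},
\]
in which $\cosh d(X,Y)=X_0Y_0-\sum_{i\ge1}X_iY_i$. The restriction $k$ of a linear function to a unit-speed geodesic satisfies $k''=k$. In the Klein coordinates $u=(X_1,\dots,X_\nu)/X_0$, we have $X_0=(1-|u|^2)^{-1/2}$ and $|u-v|\le d(u,v)$. The ball of radius $R$ about the origin is $\{|u|\le\tanh R\}$.

\subsection{Lipschitz sections}

The hyperplanes in the second half of the next proof, and the rule for choosing them, come from Criscitiello and Boumal \cite[Theorem 8]{CB23}. We adapt their construction to sections and to the gap function.

\begin{theorem}\label{low1}
Let $C\subset\Hy^\nu$ be a ball of radius $R$. Let $0<\eps\le GR/3$ and $\nu\ge\max\{2,G^2/\eps^2\}$. Suppose that a deterministic method with $N$ queries outputs a point with gap at most $\eps$ for every $F$ that satisfies $(A1)$--$(A3)$ and has $G$-Lipschitz sections. Then
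\[
N\ge\log_3\frac{GR}\eps\qquad\text{and}\qquad N+1\ge\Bigl(\frac{G\tanh R}{5\eps}\Bigr)^2 .
\]
Consequently, the estimate of Corollary \ref{lip-cor} is optimal up to an absolute factor.
\end{theorem}

\begin{proof}
We may assume that $G=1$ and that $C$ is centered at the origin. Given finitely many convex $1$-Lipschitz functions $h_i$, put
\begin{equation}\label{maxF}
f=\max_ih_i,\qquad I(x)=\{i\colon h_i(x)=f(x)\},\qquad F(x,y)=\max_{i\in I(x)}h_i(y)-f(x).
\end{equation}
The sections of $F$ are convex and $1$-Lipschitz. Condition $(A1)$ holds because $F(x,y)\le f(y)-f(x)$ and $F(x,x)=0$. Condition $(A3)$ holds because $I(x')\subset I(x)$ for all $x'$ near $x$.

\emph{The logarithmic bound.} Let $\gamma$ be a unit-speed line with $\gamma(0)$ at the origin. Let $b_+$ and $b_-$ be the Busemann functions of its two ends, labelled so that $b_\pm(\gamma(t))=\pm t$. The triangle inequality gives $b_++b_-\ge0$. Hence $\chi=(b_+-b_-)/2$ satisfies $b_+\ge\chi$ and $b_-\ge-\chi$.

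For $|s|<R$, use \eqref{maxF} with $h_1=b_+-s$ and $h_2=b_-+s$. The section at $x$ depends on $s$ only through the sign of $\chi(x)-s$. The method therefore has at most $3^N$ possible outputs on this family. Taking $y=\gamma(t)$ and letting $t$ tend to $s$ from either side, we find that
\[
g(x)\ge\max\{b_+(x)-s,\ b_-(x)+s\}\ge|\chi(x)-s|.
\]
Thus each output is acceptable only for $s$ in an interval of length $2\eps$. It follows that $3^N\eps\ge R$.

\emph{The quadratic bound.} Put $T=N+1$. We may assume that $T\le\nu$, since otherwise the bound is immediate. Let $\zeta=T^{-1/2}\tanh R<1$. For $1\le i\le T$ and $s=\pm1$, let $e_{i,s}$ be the distance function of the hyperplane $\{X_i=s\zeta X_0\}$. It is convex and $1$-Lipschitz, and
\[
\sinh e_{i,s}(X)=\frac{|X_i-s\zeta X_0|}{\sqrt{1-\zeta^2}}.
\]
Fix $\tau>0$ with $T\tau\le\arsinh(\zeta/2)-\arsinh(\zeta/3)$.

Let $x^1,\dots,x^N$ be the queries, and let $x^T$ be the output. On receiving $x^k$, choose a pair $(i,s)$ that maximizes $e_{i,s}(x^k)$ among the pairs whose index $i$ is still unused. Call this function $e_k$, and put $h_k=e_k-k\tau$. Both signs are available, so $\sinh e_k(x^k)\ge\zeta$. For $j>k$ we have $h_j(x^k)<h_k(x^k)$. Hence the section at $x^k$ of the final bifunction \eqref{maxF} is determined by $h_1,\dots,h_k$, and we return it to the method.

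The chosen hyperplanes have a common point $x^*$ whose Klein coordinates have norm $\zeta\sqrt T=\tanh R$. Thus $x^*\in C$. Along $[x^*,x^T]$, each function $\sinh e_k$ is a constant multiple of $\sinh d(x^*,\cdot)$. Therefore there are $y\in[x^*,x^T]$ and $\mu\ge2$ such that
\[
\max_k\sinh e_k(y)=\zeta/2\qquad\text{and}\qquad\sinh e_k(x^T)=\mu\sinh e_k(y)\quad\text{for all }k.
\]
Let $j\in I(y)$. By the choice of $\tau$, the number $v=\sinh e_j(y)$ lies in $[\zeta/3,\zeta/2]$. Consequently,
\[
\eps\ge F(y,x^T)\ge e_j(x^T)-e_j(y)\ge\arsinh(2v)-\arsinh v\ge\frac v{\sqrt2}\ge\frac\zeta5 .\qedhere
\]
\end{proof}

\subsection{The Lipschitz-type condition}

The Euclidean lower bounds for this class use bilinear problems, and these are unavailable because $\Hy^\nu$ has no nonconstant affine functions when $\nu\ge2$. We use instead a matrix whose symmetric part is just large enough to compensate for the terms that make the sections convex.

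\begin{lemma}\label{matrix}
Let $n\ge2$ and $\alpha=1/(1+\ln n)$. There are a real matrix $T=(T_{jk})_{0\le j,k<n}$ and a unit vector $\xi\in\R^n$ with the following properties, where $|p|_T^2:=\langle Tp,p\rangle$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $T_{jk}=0$ for $j>k+1$, $(T\xi)_j=0$ for $j\ge1$, and $\xi_j\ge1/(e\sqrt n)$ for all $j$.
\item $\|T\|\le4$, and for all $p,q\in\R^n$,
\[
|p|_T^2\ge\frac{\alpha}{2en}|p|^2,\qquad|\langle Tp,q\rangle|\le\frac1\alpha|p|_T|q|_T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(1-w)^{1+\alpha}=\sum_{l\ge0}b_lw^l$ and $(1-w)^{-1-\alpha}=\sum_{l\ge0}a_lw^l$. Put $T_{jk}=-b_{k-j+1}$, with $b_l=0$ for $l<0$. Let $\xi$ be the unit vector whose entries are a positive multiple of $a_{n-1-j}$. For $l<n$ we have $a_l=\prod_{i=1}^l(1+\alpha/i)\in[1,e]$. For $1\le j<n$, the entry $(T\xi)_j$ is a multiple of $\sum_{l=0}^{n-j}b_la_{n-j-l}=0$. This proves (i).

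On the unit circle with normalized measure, put $\hat p(z)=\sum_kp_kz^k$ and
\[
\phi(z)=-z(1-\bar z)^{1+\alpha}=(1-z)(1-\bar z)^\alpha .
\]
Then $\langle Tp,q\rangle=\int\phi\,\hat p\,\overline{\hat q}$. Since $|\phi|=|1-z|^{1+\alpha}\le4$, we get $\|T\|\le4$. Moreover, $|\arg\phi|\le(1-\alpha)\pi/2$, so $\operatorname{Re}\phi\ge\sin(\alpha\pi/2)|\phi|\ge\alpha|\phi|$. Thus $|p|_T^2\ge\alpha\int|\phi||\hat p|^2$, and the Cauchy--Schwarz inequality gives the last estimate in (ii).

Finally, $|\hat p|^2\le n|p|^2$. The arc $|\arg z|\le\pi/(2n)$ therefore carries at most half of $\int|\hat p|^2=|p|^2$. Outside this arc, $|\phi|\ge n^{-1-\alpha}\ge1/(en)$. The remaining estimate follows.
\end{proof}

\begin{theorem}\label{low2}
There is an absolute constant $c>0$ with the following property. For all $N\ge2$, $\nu\ge3(N+1)$ and $L>0$, there is a ball $C\subset\Hy^\nu$ of radius less than $1$ such that every deterministic method with $N$ queries outputs a point with gap at least
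\[
\frac{cL}{N\ln^3N}
\]
for some smooth bifunction of type $(L,0)$ satisfying $(A1)$--$(A3)$.
\end{theorem}

\begin{proof}
\emph{The bifunctions.} Apply Lemma \ref{matrix} with $n=2(N+1)$, and put
\[
r=\frac\alpha{16},\qquad\Lambda=\frac8{\alpha^2},\qquad\omega=\frac{\alpha r^2}{162\,n},\qquad\text{so that}\quad\Lambda r^2=\frac1{32}.
\]
We work in Klein coordinates, with the Euclidean inner product, and take $C=\{|u|\le r\}$. Let $U$ be a $\nu\times n$ matrix with orthonormal columns $U_0,\dots,U_{n-1}$, to be chosen later. Put $u^*=rU\xi\in C$, and define the seminorm $\|p\|_*=|U^{\mathsf T}p|_T\le2|p|$ on $\R^\nu$. Let
\[
h(u)=\|u-u^*\|_*^2+\omega,\qquad A(u)=UTU^{\mathsf T}(u-u^*)+8\Lambda h(u)u .
\]
Writing $W=X_0(u)X_0(v)$ and $\ell(u,v)=W\langle A(u),v-u\rangle$, we define
\begin{align}
F(u,v)&=\frac{\Lambda h(u)}2\left[\Bigl(\cosh d(u,v)+\frac{\ell(u,v)}{\Lambda h(u)}\Bigr)^2-1\right]\notag\\
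&=\frac{\Lambda h(u)}2\sinh^2d(u,v)+\ell(u,v)\cosh d(u,v)+\frac{\ell(u,v)^2}{2\Lambda h(u)}.\label{hardF}
\end{align}
This bifunction is smooth and vanishes on the diagonal. For fixed $u$, the expression that is squared in the first line is a linear function of the point $X_0(v)(1,v)\in\Hy^\nu$. If $k''=k$, then $(k^2)''=2(k')^2+2k^2\ge0$. Thus $(A2)$ and $(A3)$ hold.

\emph{Monotonicity.} Since $r\le1/16$, on $C\times C$ we have $1\le W^2\le2$ and
\begin{equation}\label{sinh}
\sinh^2d(u,v)=W^2\bigl(|u-v|^2-|u|^2|v|^2+\langle u,v\rangle^2\bigr)\le2|u-v|^2 .
\end{equation}
Put $P=\|u-v\|_*^2$ and $Q=(h(u)+h(v))|u-v|^2$. The triangle inequality for $\|\cdot\|_*$ gives $|h(u)-h(v)|\le\sqrt{2P(h(u)+h(v))}$. Hence
\begin{align}
\langle A(u)-A(v),u-v\rangle&=P+4\Lambda Q+4\Lambda\bigl(h(u)-h(v)\bigr)\langle u+v,u-v\rangle\notag\\
&\ge P+4\Lambda Q-8\Lambda r\sqrt{2PQ}\ \ge\ \frac P2+2\Lambda Q,\label{mon}
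\end{align}
where we used $8\Lambda r\sqrt{2PQ}\le P/2+64\Lambda^2r^2Q$. By Lemma \ref{matrix}(ii),
\[
\langle A(u),v-u\rangle^2\le\frac2{\alpha^2}h(u)P+128\Lambda^2r^2h(u)^2|u-v|^2=\frac\Lambda4h(u)P+4\Lambda h(u)^2|u-v|^2 .
\]
Therefore
\begin{equation}\label{third}
\frac{\ell(u,v)^2}{2\Lambda h(u)}\le\frac P4+4h(u)|u-v|^2 .
\end{equation}
The factor $W\cosh d(u,v)$ is symmetric and at least $1$. It now follows from \eqref{hardF}--\eqref{third} that
\[
F(u,v)+F(v,u)\le\Lambda Q-\Bigl(\frac P2+2\Lambda Q\Bigr)+\frac P2+4Q=(4-\Lambda)Q\le0 .
\]

\emph{The Lipschitz-type condition.} On $C$ we have $h\le17r^2$ and $|\nabla h|\le16r$. Thus $\Lambda h\le1$, $|A|\le13r$, and $A$ is $13$-Lipschitz in the Euclidean norm. The field $B(u)=X_0(u)^2A(u)$ is therefore Lipschitz with an absolute constant. By \eqref{hardF}, \eqref{sinh} and \eqref{third},
\[
F(u,v)=\langle B(u),v-u\rangle+O(|u-v|^2).
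\]
Hence, for $u,v,w\in C$,
\[
F(u,w)-F(u,v)-F(v,w)=\langle B(u)-B(v),w-v\rangle+O\bigl(|u-v|^2+|v-w|^2\bigr).
\]
It follows that $F$ is of type $(L_0,0)$ for an absolute constant $L_0>0$. Since we may multiply $F$ by $L/L_0$, it suffices to consider $L=L_0$.

\emph{The choice of $U$.} We use the classical device of choosing a subspace in response to the queries \cite{NY,Nem92}. Let $u^0,\dots,u^{N-1}$ be the queries, and let $u^N$ be the output. On receiving $u^k$, choose a unit vector $U_k$ orthogonal to $U_0,\dots,U_{k-1}$ and to $u^0,\dots,u^k$. After the output, choose the remaining columns orthogonal to $u^0,\dots,u^N$ as well. This is possible because $\nu\ge n+N+1$.

The vector $U^{\mathsf T}u^k$ vanishes in all coordinates $j\ge k$, so it is known when $u^k$ is received, and so is $h(u^k)$. By Lemma \ref{matrix}(i), the vector $T(U^{\mathsf T}u^k-r\xi)$ vanishes in all coordinates $j>k$. Hence $A(u^k)$ is determined by $U_0,\dots,U_k$. The section $F(u^k,\cdot)$ depends only on $u^k$, $h(u^k)$ and $A(u^k)$. We can therefore return it before the later columns are chosen.

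\emph{The gap of the output.} Write $u=u^N$ and $E=\|u-u^*\|_*^2$. At least $n/2$ coordinates of $U^{\mathsf T}u$ vanish, so Lemma \ref{matrix} gives
\[
E\ge\frac\alpha{2en}\cdot\frac{r^2}{2e^2}\ge\frac{\alpha r^2}{81n}=2\omega .
\]
Let $v=(u+u^*)/2\in C$. Then $h(v)=E/4+\omega\le3E/4$ and $\langle v,u-v\rangle=(|u|^2-r^2)/4\ge-r^2/4$. Thus
\[
\langle A(v),u-v\rangle\ge\frac E4-2\Lambda r^2h(v)\ge\frac E4-\frac{3E}{64}\ge\frac E5 .
\]
The first and last terms of \eqref{hardF} are nonnegative. Consequently,
\[
g(u)\ge F(v,u)\ge\frac E5\ge\frac{\alpha^3}{405\cdot256\,n}.
\]
As $n=2(N+1)$ and $\alpha=1/(1+\ln n)$, this is the asserted bound.
\end{proof}

\section{Conclusion}

In curvature at most $-\kappa$, a monotone equilibrium problem on an arbitrarily large convex set reduces to logarithmically many problems on balls of radius at most $4/\sqrt\kappa$. Up to additive logarithms, the total number of convex subproblems is of the same order as the extragradient estimate for a single such ball. Unrestricted step sizes, which give no improvement in worst-case order in flat spaces of high dimension, thus give an exponential improvement in the dependence on the diameter. The resulting bound is optimal for Lipschitz sections, and its leading term is optimal up to logarithmic factors under the Lipschitz-type condition.

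We have not determined whether the factor $\ln^3N$ in Theorem \ref{low2} can be removed, or whether the exponent $m$ in Theorem \ref{prod} is necessary. Irreducible symmetric spaces of higher rank, which arise from positive definite matrices, are not covered by our argument.

\end{document}
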